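\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\A}{\mathcal A}
\newcommand{\W}{\mathcal W}
\newcommand{\M}{\mathcal M}
\newcommand{\R}{\mathcal R}
\newcommand{\one}{\mathbf 1}
\newcommand{\lin}{\ell^{\mathrm{in}}}
\newcommand{\pic}{\pi^{\mathrm c}}
\newcommand{\all}{\mathrm{all}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Optimal Decision-Making from Prediction Sets\\ without Conditional Coverage}
\author{Claude}
\date{Autonomous unpublished manuscript}

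\begin{document}
\maketitle

\begin{abstract}
A prediction set informs a decision only through the coverage guarantee attached to it.
Wang and Dobriban found the policy with the least worst-case expected loss when coverage holds conditionally on the features, which distribution-free methods cannot usefully ensure in general.
Here, we remove this assumption.
We first find the exact minimax policy and risk for a class of guarantees that includes marginal, group-conditional, label-conditional, localized and conditional coverage.
The optimal policy responds to a price on miscoverage.
Under marginal coverage at level $1-\alpha$, the earlier rule can be worse than optimal by a factor $(1+o(1))/(2\alpha)$, and this is tight.
We then determine the statistical cost of learning the prices.
Given coverage on $d$ arbitrarily overlapping groups and $n\ge0$ unlabeled observations, our algorithm attains the minimax risk for the unknown feature distribution up to a factor $1+O(\sqrt{d/(\alpha(n+d))})$.
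The bound has no logarithmic factors and does not depend on the loss or on the number of actions or labels.
A matching lower bound holds for all $n$, $d$ and $\alpha\le1/4$, even for algorithms that see labels.
\end{abstract}

\section{Introduction}
Suppose that we observe features $X$, take an action $a$, and suffer a loss $\ell(a,Y)$ that depends on an unseen outcome $Y$.
Conformal prediction \citep{vovk2005} supplies a set $C(X)$ with the marginal guarantee $\Pr\{Y\in C(X)\}\ge1-\alpha$.
If this guarantee is all that we trust, it is natural to minimize the largest expected loss that it permits.

\citet{wang2026} solved this problem under the stronger assumption that $\Pr\{Y\in C(X)\mid X\}\ge1-\alpha$ almost surely.
Write $\lin_S(a)=\sup_{y\in S}\ell(a,y)$ and $M(a)=\sup_y\ell(a,y)$.
Their main theorem states that the \emph{conditional rule}
\begin{equation}\label{eq:cond-rule}
\pic(x)\in\argmin_{a}\big\{(1-\alpha)\lin_{C(x)}(a)+\alpha M(a)\big\}
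\end{equation}
is minimax, and that the minimax risk is $\sup_xr(x)$, where $r(x)$ is the minimum in \eqref{eq:cond-rule}.
As they point out, informative sets with conditional coverage are generally unavailable \citep{vovk2012,lei2014}.
They use the rule with marginally valid sets on empirical grounds, and suggest group-conditional, label-conditional and localized guarantees as future work.

The difference between these guarantees matters.
Under marginal coverage, all failures of the set may occur on the few inputs where we took a risky action.
The right action at one input then depends on the actions at all other inputs, and on how common they are.
This raises two questions: which policy is optimal under the guarantees that we can obtain, and how much data does it take to find it?

{\bf From coverage guarantees to minimax policies.}
We describe a guarantee by a cone of weight functions.
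Theorem~\ref{thm:main} gives the minimax risk and policy: one selects a weight from the cone, treats it as a price that nature must pay for leaving the set, and optimizes separately at each input.
This covers all the guarantees above, and for bounded losses it contains the rule \eqref{eq:cond-rule} and its value as a special case.
For marginal coverage, the optimal rule is
\begin{equation}\label{eq:marg-rule}
\pi^\star(x)\in\argmin_a\ \max\big\{\lin_{C(x)}(a),\,M(a)-\lambda^\star\big\},
\end{equation}
with one price $\lambda^\star$ shared by all inputs.
The conditional rule is not minimax here.
It loses a factor of up to $2-\alpha$ if nature chooses the feature distribution, and about $1/(2\alpha)$ if that distribution is fixed (Proposition~\ref{prop:cost}).

{\bf The optimal rate for learning the policy.}
The optimal prices depend on the feature distribution.
For coverage on $d$ possibly overlapping groups and a sample of size $n$, we show that the best achievable ratio between the risk of a learned policy and that of the minimax oracle is
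\[
1+\Theta\left(\sqrt{\frac{d}{\alpha(n+d)}}\right),
\]
with universal constants (Theorem~\ref{thm:rate}).
Marginal coverage is the case $d=1$.
With no data at all, this already improves the factor of order $1/\alpha$ of the conditional rule to the optimal order $1/\sqrt\alpha$.

{\bf A finite-sample algorithm that needs no labels.}
Algorithm~\ref{alg} attains this rate from unlabeled features, and leaves the prediction sets unchanged.
Its guarantee does not deteriorate as the worst mistakes become more costly.

\subsection{Related Work}
{\bf Acting on prediction sets.}
The closest work is \citet{wang2026}, whose game we adopt.
For quantile objectives, \citet{kiyani2025a} prove that minimizing $\lin_{C(x)}$ is optimal under marginal coverage.
That theory has been extended to action-conditional guarantees \citep{zhu2026}, counterfactual decisions \citep{zheng2026}, and optimized certainty equivalents \citep{farzaneh2026}.
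\citet{wangzhou2026} adapt \eqref{eq:cond-rule} to online prediction, using observed labels to estimate the mass outside each set.
To our knowledge, these works do not solve the expected-loss game without conditional coverage, or determine its sample complexity.
Our description of guarantees by weights follows \citet{gibbs2025} and \citet{bairaktari2025}.

{\bf Duality and learned prices.}
The duality behind Theorem~\ref{thm:main} is classical in nature.
Its marginal case is a population analogue of the budgeted robust optimization of \citet{bertsimas2003}, and is related to the formula of \citet{rockafellar2000} for conditional value-at-risk.
\citet{kiyani2025b} use duality in a similar way for partially calibrated forecasts.
Learning dual prices from samples is familiar in online allocation \citep{devanur2009}, as is one-sided rounding in auction design \citep{devanur2016}.
Our upper bound also uses information-theoretic chaining \citep{russo2016,asadi2018} and PAC-Bayesian arguments \citep{catoni2007}.
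The main technical work is to combine these tools with monotonicity in the prices, so that the bound is multiplicative and free of logarithms at every sample size.

\section{Optimal action selection under general coverage guarantees}
\subsection{Setting}
The feature space $\X$ and outcome space $\Y$ are standard Borel, and the action space $\A$ is compact metric.
The loss $\ell:\A\times\Y\to[0,\infty)$ is bounded, Borel, and lower semicontinuous in $a$.
None of our constants depends on its bound.
The predictor $C:\X\to2^\Y$ has a Borel graph and nonempty values; an empty set can be enlarged without harming coverage.
A policy is a measurable map $\pi:\X\to\A$.
Fix $\alpha\in(0,1)$, and let $I(x,y)=\one\{y\notin C(x)\}$.

Let $\W\ni0$ be a convex cone of bounded Borel weights $w:\X\times\Y\to[0,\infty)$, and let $\M$ be a nonempty convex set of feature distributions.
Nature chooses from
\[
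\mathcal P=\big\{P:\ P_X\in\M,\ \ \E_P\big[w(X,Y)\{I(X,Y)-\alpha\}\big]\le0\ \text{ for all }w\in\W\big\}.
\]
Constant weights give marginal coverage.
The cone generated by indicators $\one\{x\in G_j\}$ gives group-conditional coverage, and the one generated by the indicators of finitely many labels gives label-conditional coverage.
Kernels $x\mapsto k(x_0,x)$, for $x_0\in\X$, generate localized coverage.
All bounded nonnegative functions of $x$ give conditional coverage.
We study
\[
\R_\M(\pi)=\sup_{P\in\mathcal P}\E_P\,\ell(\pi(X),Y),\qquad V_\M=\inf_\pi\R_\M(\pi).
\]
We use the subscript $\mu$ when $\M=\{\mu\}$, and ``$\all$'' when $\M$ contains every distribution, as in \citet{wang2026}.
We need one of the following two conditions.
\begin{itemize}
\item[(A)] $\W$ is generated by $w_1,\dots,w_d$, and some $P_0\in\mathcal P$ has $\E_{P_0}[w_j(I-\alpha)]<0$ for all $j$.
\item[(B)] $\M=\{\mu\}$, $\mathcal P\neq\emptyset$, and there is a finite Borel partition of $\Y$ on whose cells $w(x,\cdot)$ is constant for all $w\in\W$ and $x\in\X$.
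\end{itemize}
Marginal coverage satisfies (A) for every $\M$, since we can take $Y\in C(X)$ almost surely under $P_0$.
For $\M=\{\mu\}$, every cone of weights depending only on $x$ satisfies (B), whatever its dimension.

\subsection{Optimal Policies}
For $w\in\W$, define the priced loss and the corresponding policy by
\[
L_x(a;w)=\sup_{y\in\Y}\big\{\ell(a,y)+w(x,y)(\alpha-I(x,y))\big\},\qquad
\pi_w(x)\in\argmin_{a\in\A}L_x(a;w).
\]
Thus nature may pick any outcome, receives an allowance $\alpha w$, and pays $w$ for leaving the set.

\begin{lemma}[Worst-case risk of a policy]\label{lem:risk}
Under (A) or (B), every policy $\pi$ satisfies
\[
\R_\M(\pi)=\inf_{w\in\W}\ \sup_{\mu\in\M}\ \E_\mu L_X(\pi(X);w).
\]
Under (A), the infimum is attained.
\end{lemma}

Once $w$ is fixed, the actions at different inputs no longer interact.
This solves the game with no convexity assumption on the actions or the loss.

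\begin{theorem}[Optimal policy and risk for general guarantees]\label{thm:main}
Assume (A) or (B), and let $F(w)=\sup_{\mu\in\M}\E_\mu\min_aL_X(a;w)$. Then
\[
V_\M=\inf_{w\in\W}F(w),\qquad\text{and}\qquad \R_\M(\pi_w)\le F(w)\quad\text{for every }w\in\W.
\]
In particular, $\pi_{w^\star}$ is minimax whenever $w^\star$ minimizes $F$.
Under (A), a minimizer exists.
If (A) holds and $\M=\{\mu\}$, then a policy is minimax if and only if, for some minimizer $w^\star$ of $F$, it minimizes $L_x(\cdot\,;w^\star)$ for $\mu$-a.e.\ $x$.
\end{theorem}

When $w$ depends only on $x$, we have $L_x(a;w)=\alpha w(x)+\max\{\lin_{C(x)}(a),M(a)-w(x)\}$.
For a price $s\ge0$, we therefore define
\begin{equation}\label{eq:h}
h_x(s)=\min_{a\in\A}\max\big\{\lin_{C(x)}(a),\,M(a)-s\big\},
\end{equation}
and let $a_x(s)$ be a minimizer.
At price zero, this action minimizes $M$ and ignores the set.
At large prices, it minimizes $\lin_{C(x)}$ and trusts the set fully.

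\begin{corollary}[Conditional and marginal coverage]\label{cor}\leavevmode
\begin{itemize}
\item[(a)] Under conditional coverage, $\R_\mu(\pic)=V_\mu=\E_\mu r(X)$ for every $\mu$, and $\R_\all(\pic)=V_\all=\sup_xr(x)$.
\item[(b)] Under marginal coverage,
\[
V_\all=\min_{\lambda\ge0}\Big\{\alpha\lambda+\sup_xh_x(\lambda)\Big\},\qquad
V_\mu=\min_{\lambda\ge0}\big\{\alpha\lambda+\E_\mu h_X(\lambda)\big\}.
\]
In each case, \eqref{eq:marg-rule} with a minimizing $\lambda^\star$ is minimax. Moreover, every policy satisfies
\begin{equation}\label{eq:two-point}
\R_\all(\pi)=(1-\alpha)\sup_x\lin_{C(x)}(\pi(x))+\alpha\sup_xM(\pi(x)).
\end{equation}
\end{itemize}
\end{corollary}

Part (a) recovers the policy and value of \citet{wang2026}.
The rule \eqref{eq:marg-rule} uses $x$ only through $C(x)$, so part (b) also solves their game over set-based policies, with marginal coverage in place of conditional coverage.
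In their theorem nature uses one feature value.
By \eqref{eq:two-point}, it now uses two: one where the set covers, and one where a failure does the most harm.

\begin{proposition}[Cost of the conditional rule]\label{prop:cost}
Assume marginal coverage and $\alpha\le1/3$.
\begin{itemize}
\item[(a)] $\R_\all(\pic)\le(2-\alpha)V_\all$, and no smaller factor is valid in general.
\item[(b)] $\R_\mu(\pic)\le V_\mu/\{\alpha(2-\alpha)\}$ for every $\mu$, and no factor smaller than $1/(2\alpha)$ is valid in general.
\end{itemize}
\end{proposition}

The gap appears already for the medical loss matrix $\Lambda_1$ of \citet{wang2026}.
On the labels Normal, Pneumonia, COVID-19 and Lung Opacity, No Action has losses $(0,100,100,90)$, and Testing has losses $(6,3,2,0)$.
The other two actions cost at least $8$ on both Normal and Lung Opacity.
Let $\alpha=0.05$, and suppose that $5\%$ of the sets are $\{\text{Normal}\}$ and the rest are $\{\text{Lung Opacity}\}$.
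The conditional rule takes No Action on the first kind, tests on the second, and reports $\E r(X)=0.535$.
Marginal coverage allows all patients of the first kind to have pneumonia, which gives risk $5$.
The optimal policy has $\lambda^\star=6$, tests everyone, and has worst-case risk $0.6$.

\section{Oracle Optimality from Unlabeled Data}
We now fix Borel groups $G_1,\dots,G_d\subseteq\X$, which may overlap and need not cover $\X$.
The guarantee is
\begin{equation}\label{eq:group}
P\{Y\notin C(X),\ X\in G_j\}\le\alpha\,P\{X\in G_j\},\qquad j=1,\dots,d.
\end{equation}
An oracle that knows the feature distribution $\mu$ attains $V_\mu$.
The decision maker knows $\ell$, $C$, $\alpha$ and the groups, but sees only an i.i.d.\ sample $X_1,\dots,X_n$ from $\mu$.

\begin{theorem}[Optimal ratio to the oracle]\label{thm:rate}
Let $n\ge0$, $d\ge1$ and $\varepsilon=\sqrt{d/\{\alpha(n+d)\}}$.
\begin{itemize}
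\item[(a)] There is a universal constant $c_1$ such that, for every $\alpha\in(0,1)$, loss, predictor, family of groups and $\mu$, the output $\widehat\pi$ of Algorithm~\ref{alg} satisfies
\[
\E\,\R_\mu(\widehat\pi)\le(1+c_1\varepsilon)\,V_\mu.
\]
If $n\ge d/\alpha$, then also $\E\,\R_\mu(\widehat\pi)\le V_\mu+c_1\sqrt{M_0V_\mu\, d/n}$, where $M_0=\min_aM(a)$.
\item[(b)] Let $\alpha\le1/4$. There is a problem with $d$ groups, three actions and three labels with the following property.
For every possibly randomized algorithm that maps $n$ i.i.d.\ labeled observations from $P$ to a policy $\widehat\pi$, some $P$ satisfying \eqref{eq:group} has
\[
\E\,\ell(\widehat\pi(X),Y)\ge(1+\varepsilon/320)\,V_{P_X}>0,
\]
where $(X,Y)\sim P$ is an independent test point.
\end{itemize}
\end{theorem}

For small $\delta$, a sample of order $d/(\alpha\delta^2)$ is therefore necessary and sufficient to come within a factor $1+\delta$ of the oracle.
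In (a), nature chooses the conditional law of $Y$ after seeing the learned policy.
In (b), it commits in advance and reveals labels.
The rate is thus the same in both models.

\begin{remark}[Conformal sets]
A split conformal set meets its nominal level on average over its calibration data.
Given those data, suppose that the true law $P$ satisfies \eqref{eq:group} at a level $\alpha'\ge\alpha$.
Mix $P$, with weight $\alpha/\alpha'$, with a law that has the same feature distribution and no miscoverage.
The mixture satisfies \eqref{eq:group}, so $\E_P\,\ell(\pi(X),Y)\le(\alpha'/\alpha)\R_\mu(\pi)$ for every $\pi$.
Theorem~\ref{thm:rate}(a), applied to a separate unlabeled sample, can therefore be combined with any training-conditional coverage bound, such as that of \citet{vovk2012}.
\end{remark}

\section{Learning the prices of miscoverage}
\subsection{Constructing the objective}
If $M_0=0$, some action has zero loss on all outcomes, and we always play it.
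Otherwise, we rescale the loss so that $M_0=1$.
For $v\in[0,\infty)^d$, set
\[
w_v(x)=\frac1\alpha\sum_{j=1}^dv_j\one\{x\in G_j\},\qquad f_v(x)=h_x(w_v(x)),\qquad p_j=\mu(G_j).
\]
Writing $\mu f=\E_\mu f(X)$, the objective of Theorem~\ref{thm:main} becomes
\begin{equation}\label{eq:F}
F(v):=F(w_v)=p\cdot v+\mu f_v.
\end{equation}
It involves no labels, but it is generally nonconvex.
Its useful feature is that $f_v$ lies in $[0,1]$ and is nonincreasing in $v$.
Raising prices thus costs at most the increase in $p\cdot v$.

\subsection{Price learning}
Algorithm~\ref{alg} errs on the side of high prices.
With almost no data it uses a fixed price.
With a moderate sample it draws prices from an exponentially weighted distribution.
With a large sample it minimizes the empirical objective and adds a margin.

\begin{algorithm}[ht]
\caption{Price learning (loss scaled so that $M_0=1$)}\label{alg}
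\begin{algorithmic}[1]
\Require Features $X_1,\dots,X_n$, groups $G_1,\dots,G_d$, level $\alpha$.
\If{$n\le d$}
\State Set $\widehat w\equiv\alpha^{-1/2}$.
\ElsIf{$n<d/\alpha$}
\State Set $m=\lfloor n/2\rfloor$, $K=\sqrt{d/(\alpha m)}$ and $N_j=|\{i\le m:X_i\in G_j\}|$.
\State For $\xi\in[0,\infty)^d$, let $v_j(\xi)=(1+\xi_j)/\{K(N_j+1)\}$ and $\Psi(\xi)=\sum_{i=m+1}^{2m}f_{v(\xi)}(X_i)$.
\State Draw $\xi$ with density proportional to $\exp\{-\sum_j\xi_j-\Psi(\xi)\}$. Set $\widetilde v=v(\xi)$ and $\widehat w=w_{\widetilde v}$.
\Else
\State Set $N_j=|\{i\le n:X_i\in G_j\}|$ and $\widehat F(v)=n^{-1}\{\sum_jN_jv_j+\sum_{i=1}^nf_v(X_i)\}$.
\State Take $\widehat v\in\argmin_{v\in[0,1]^d}\widehat F(v)$. Set $\widetilde v_j=\widehat v_j+2/(N_j+1)$ and $\widehat w=w_{\widetilde v}$.
\EndIf
\Ensure The policy $\widehat\pi(x)=a_x(\widehat w(x))$.
\end{algorithmic}
\end{algorithm}

Two observations remove the logarithms from the analysis.
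For moderate samples, all prices above a target do at least as well on $\Psi$, so we can use the prior mass of a whole orthant in place of a small neighborhood.
For large samples, rounding a nearly optimal $v$ upward changes $f_v$ little in $L^1(\mu)$, since otherwise the rounded vector would beat the optimum.

\section{Discussion}
We found minimax policies for expected loss under coverage guarantees that are attainable in practice, and the optimal rate for learning them under marginal and group-conditional coverage.
The rate is sharp up to universal constants, which we have not optimized.
It is a statistical result: we do not claim that Algorithm~\ref{alg} runs in time polynomial in $d$ for overlapping groups.
We have also treated the prediction sets as given.
Designing sets for the priced policies, and finding learning rates for label-conditional and localized guarantees, are left open.

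\appendix
\section{Proofs}
{\bf Measurability conventions.}
Measurable means universally measurable; such a map has a Borel version under any fixed law.
The supremum of a bounded Borel function over the sections of a Borel set is measurable, and has measurable $\delta$-maximizers for every $\delta>0$ \citep[Props.~7.47 and~7.50]{bertsekas1978}.

All our actions minimize a function $\sup_ug(z,a,u)$, where $z,u$ range over standard Borel spaces and $g$ is Borel and lower semicontinuous in $a$.
For compact $\A'\subseteq\A$, we have $\min_{a\in\A'}\sup_ug>t$ if and only if $\min_{a\in\A'}\max_{i\le k}g(z,a,u_i)>t$ for some finite list $u_1,\dots,u_k$.
For each $k$, the latter condition is Borel in $(z,u_1,\dots,u_k)$, because a Borel set with compact sections has a Borel projection \citep[Thm.~18.18]{kechris1995}.
Hence these minima are measurable in $z$.
The argmin correspondence is then measurable with nonempty compact values, and the Kuratowski--Ryll-Nardzewski theorem gives a measurable selector.

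Below, $c$ is a universal constant that may change from line to line, $|\cdot|$ is the $\ell_1$ norm, and vectors are ordered coordinatewise.

\medskip\noindent{\bf Proof of Lemma~\ref{lem:risk}.}
{\bf Case (A).}
We maximize the bounded affine functional $P\mapsto\E_P\,\ell(\pi(X),Y)$ over the convex set $\{P:P_X\in\M\}$, subject to $d$ affine inequalities that $P_0$ satisfies strictly.
By Lagrange duality under Slater's condition \citep[Sec.~8.6, Thm.~1]{luenberger1969},
\[
\R_\M(\pi)=\min_{w\in\W}\ \sup_{\mu\in\M}\ \sup_{P:P_X=\mu}\E_P\big[\ell(\pi(X),Y)+w(X,Y)\{\alpha-I(X,Y)\}\big].
\]
The innermost supremum is at most $\E_\mu L_X(\pi(X);w)$.
Letting $Y$ be a $\delta$-maximizer given $X$, and sending $\delta\downarrow0$, gives equality.

{\bf Case (B).}
Let $\Y_1,\dots,\Y_b$ be the partition, and let $w^{(k)}(x)$ be the value of $w(x,\cdot)$ on $\Y_k$.
For $i\in\{0,1\}$, let $B_{ki}(x)=\{y\in\Y_k:I(x,y)=i\}$.
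Let $l_{ki}(x)$ be the supremum of $\ell(\pi(x),\cdot)$ on $B_{ki}(x)$, or zero if this set is empty.
Let $\mathcal Q\subset L^2(\mu)^{2b}$ consist of all $q$ such that, almost everywhere, $q(x)$ is a probability vector with $q_{ki}(x)=0$ whenever $B_{ki}(x)=\emptyset$.
This set is nonempty, convex, closed and bounded, hence weakly compact. Define
\[
\Lambda(q,w)=\E_\mu\sum_{k,i}q_{ki}(X)\big\{l_{ki}(X)+w^{(k)}(X)(\alpha-i)\big\}.
\]
This function is affine and weakly continuous in $q$, and affine in $w$ on the convex set $\W$.
The minimax theorem of \citet{fan1953} thus gives $\max_q\inf_w\Lambda=\inf_w\max_q\Lambda$.

Pointwise maximization shows that $\max_q\Lambda(q,w)=\E_\mu L_X(\pi(X);w)$.
On the other side, whether a law with $P_X=\mu$ lies in $\mathcal P$ depends only on its cell probabilities $q_{ki}(x)=P\{Y\in B_{ki}(x)\mid X=x\}$.
Since $\W$ is a cone, $\inf_w\Lambda(q,w)=-\infty$ if $q$ violates a constraint.
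Otherwise the infimum is $\Lambda(q,0)$.
Using $\delta$-maximizers within each cell, $\Lambda(q,0)$ is the supremum of $\E_P\,\ell(\pi(X),Y)$ over laws with cell probabilities $q$.
Therefore $\max_q\inf_w\Lambda=\R_\mu(\pi)$.
\qed

\medskip\noindent{\bf Proof of Theorem~\ref{thm:main}.}
By Lemma~\ref{lem:risk}, after exchanging two infima,
\[
V_\M=\inf_w\ \inf_\pi\ \sup_{\mu\in\M}\E_\mu L_X(\pi(X);w).
\]
The policy $\pi_w$ minimizes the integrand at every $x$, so the inner infimum is $F(w)$.
The lemma applied to $\pi_w$ gives $\R_\M(\pi_w)\le F(w)$.

Under (A), write $w=\sum_j\lambda_jw_j$ with $\lambda\ge0$.
Then $F$ is Lipschitz in $\lambda$, because the $w_j$ are bounded.
Since $\ell\ge0$, we have $F(w)\ge\sum_j\lambda_j\E_{P_0}[w_j(\alpha-I)]$, which tends to infinity with $|\lambda|$.
Thus $F$ has a minimizer.

Finally, assume (A) with $\M=\{\mu\}$, and let $\pi$ be minimax.
If $w$ attains the infimum in Lemma~\ref{lem:risk} for $\pi$, then $V_\mu=\E_\mu L_X(\pi(X);w)\ge F(w)\ge V_\mu$.
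Hence $w$ minimizes $F$, and $\pi(x)$ minimizes $L_x(\cdot\,;w)$ almost everywhere.
The converse was shown above.
\qed

\medskip\noindent{\bf Proof of Corollary~\ref{cor}.}
For real numbers $u\le u'$,
\begin{equation}\label{eq:scalar}
\min_{s\ge0}\big\{\alpha s+\max(u,u'-s)\big\}=(1-\alpha)u+\alpha u',
\end{equation}
with the minimum at $s=u'-u$.
In (a), this gives $F(w)\ge\E_\mu r(X)$ for every $w$, so $V_\mu\ge\E_\mu r(X)$.
Lemma~\ref{lem:risk}, with a Borel version of $w(x)=M(\pic(x))-\lin_{C(x)}(\pic(x))$, gives $\R_\mu(\pic)\le\E_\mu r(X)$.
Then $\R_\all(\pic)=\sup_\mu V_\mu\le V_\all$, and $\sup_\mu V_\mu=\sup_xr(x)$.
The values and policy in (b) are Theorem~\ref{thm:main} for constant weights.
Formula \eqref{eq:two-point} follows from Lemma~\ref{lem:risk} and \eqref{eq:scalar}, with $u=\sup_x\lin_{C(x)}(\pi(x))$ and $u'=\sup_xM(\pi(x))$.
\qed

\medskip\noindent{\bf Proof of Proposition~\ref{prop:cost}.}
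\emph{Upper bounds.}
Let $u(x)=\lin_{C(x)}(\pic(x))$ and $u'(x)=M(\pic(x))$, so that $r=(1-\alpha)u+\alpha u'$.
Conditional coverage implies marginal coverage, so Corollary~\ref{cor}(a) gives $V_\all\ge\sup r$ and $V_\mu\ge\mu r$.
Since $u\le r$ and $\alpha u'\le r$, formula \eqref{eq:two-point} gives $\R_\all(\pic)\le(2-\alpha)\sup r$.

For (b), note that $r\le M_0\le u'$.
If $M_0=0$, then $u'=0$ and the claim is trivial.
Otherwise, rescale to $M_0=1$ and let $\kappa=1/\{\alpha(2-\alpha)\}$.
For $\alpha\le1/3$ we have $\kappa(1-\alpha)\ge1$, and therefore
\[
\alpha\kappa+u\le\kappa r,\qquad
\alpha\kappa+u'-\kappa\le\frac r\alpha-(1-\alpha)\kappa=\kappa\{r-(1-\alpha)(1-r)\}\le\kappa r.
\]
Lemma~\ref{lem:risk} with $w\equiv\kappa$ gives $\R_\mu(\pic)\le\kappa\,\mu r\le\kappa V_\mu$.

\emph{Lower bounds.}
Let $\A=\Y=\{0,1\}$, $\ell(0,\cdot)=(0,1)$ and $\ell(1,\cdot)=(B,0)$, where $1<B<1/\alpha$.
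Take three feature values, with sets $\{0\}$, $\{1\}$ and $\{0,1\}$.
The conditional rule plays $0$, $1$ and $0$, respectively.
By \eqref{eq:two-point}, $\R_\all(\pic)=1-\alpha+\alpha B$, while always playing $0$ shows that $V_\all\le1$.
Next, let $\mu$ give masses $1-\alpha$ and $\alpha$ to the first two feature values.
The law with $Y\equiv0$ is feasible, so $\R_\mu(\pic)\ge\alpha B$.
Always playing $0$ has loss at most $\one\{C(X)=\{1\}\}+I(X,Y)$, so $V_\mu\le2\alpha$.
Let $B\uparrow1/\alpha$ in both examples.
\qed

\medskip\noindent{\bf Proof of Theorem~\ref{thm:rate}(a).}
Assume $M_0=1$, and write $V=V_\mu$.
By \eqref{eq:h}, $h_x$ is nonincreasing and $1$-Lipschitz, and $(1-s)_+\le h_x(s)\le1$.
Hence, for all $u,v\ge0$,
\begin{equation}\label{eq:mono}
f_u(x)\le f_v(x)+\sum_j\one\{x\in G_j,\ u_j<v_j\}.
\end{equation}
By \eqref{eq:F} and \eqref{eq:mono}, resetting a coordinate $v_j>1$ to zero does not increase $F$.
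Since $F$ is continuous, it has a minimizer $v^\star\in[0,1]^d$.
Theorem~\ref{thm:main} under (B), and the inequality $\alpha s+(1-s)_+\ge\alpha$, give
\begin{equation}\label{eq:basic}
V=F(v^\star)\ge\alpha,\qquad\text{and}\qquad \R_\mu(\widehat\pi)\le F(\widetilde v)\quad\text{when }n>d.
\end{equation}

\medskip{\bf Case 1: $n\le d$.}
Let $s_0=\alpha^{-1/2}$ and $w^\star=w_{v^\star}$.
If $s\le s_0$, then $h_x(s_0)\le h_x(s)$.
If $s>s_0$, then $h_x(s_0)\le1\le s_0\alpha s$.
So $h_x(s_0)\le s_0\{\alpha s+h_x(s)\}$ for all $s\ge0$, and taking $s=w^\star(x)$ gives $\E_\mu h_X(s_0)\le s_0V$.

Next, $h_x(s)\ge(1-s)_+$ implies $I\le f_{v^\star}+w^\star I$.
Every $P\in\mathcal P$ therefore has $\E_PI\le\mu f_{v^\star}+\alpha\,\mu w^\star=V$.
Since $\ell(a_x(s_0),y)\le h_x(s_0)+s_0I(x,y)$, we conclude that $\R_\mu(\widehat\pi)\le2s_0V\le2\sqrt2\,\varepsilon V$.

\medskip{\bf Case 2: $d<n<d/\alpha$.}
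Here $m\ge n/3\ge(n+d)/6$, so $1\le K\le\sqrt6\,\varepsilon$.
It suffices to prove $\E F(\widetilde v)\le cKV$.
Let $\Pi$ be the law of $d$ independent standard exponential variables, and let $\rho\propto e^{-\Psi}\Pi$ be the law of $\xi$ given the sample. Put $t_j=mp_j$ and
\[
A=-\log\Pi e^{-\Psi}=\rho\Psi+\KL(\rho\|\Pi).
\]
We use the change-of-measure inequality $\rho g\le\KL(\rho\|\Pi)+\log\Pi e^g$.

\emph{Step 1: bounding $A$.}
Since $\Psi$ is nonincreasing and $\Pi\{\xi\ge z\}=e^{-|z|}$, we have $A\le|z|+\Psi(z)$ for every $z\ge0$.
Choose $z_j=K(N_j+1)v^\star_j\one\{t_j\ge1\}$.
If $t_j\ge1$, then $v_j(z)\ge v_j^\star$ and $\E z_j\le2Kt_jv_j^\star$.
If $t_j<1$, Markov's inequality gives
\[
\Pr\{v_j(z)<v_j^\star\}=\Pr\{K(N_j+1)v_j^\star>1\}\le2Kv_j^\star.
\]
The two halves of the sample are independent, so \eqref{eq:mono} gives $\E\Psi(z)\le m\,\mu f_{v^\star}+\sum_{j:t_j<1}2Kt_jv_j^\star$. Thus
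\[
\E A\le m\,\mu f_{v^\star}+2Km\,p\cdot v^\star\le2KmV.
\]

\emph{Step 2: bounding $\mu f_{\widetilde v}$.}
Let $g(\xi)=\frac m2\mu f_{v(\xi)}-\Psi(\xi)$.
Conditionally on the first half, Lemma~\ref{lem:select}(a) with $\theta=1$ gives $\E e^{g(\xi)}\le1$ for each fixed $\xi$.
By Jensen's inequality, $\E\log\Pi e^g\le0$.
Change of measure now yields $\E\,\mu f_{\widetilde v}\le2\E A/m\le4KV$.

\emph{Step 3: bounding $p\cdot\widetilde v$.}
With $R_j=t_j/(N_j+1)$, we have $Km\,p\cdot\widetilde v=\sum_j(1+\xi_j)R_j$.
Change of measure with $g=|\xi|/2$, and $\KL(\rho\|\Pi)\le A$, give $\rho|\xi|\le2A+2d\log2$.
The terms with $R_j\le2$ therefore contribute at most $6d+4\E A$ in expectation.

For the other terms, let $N_j'$ be the number of points of the second half in $G_j$.
Changing $\xi_j$ alone changes $\Psi$ by at most $N_j'$.
Under $\rho$, the density of $\xi_j$ at $u$, given the other coordinates, is thus at most $e^{N_j'-u}$.
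Hence $\rho\{\xi_j>u\}\le\min(1,e^{N_j'-u})$, and $\rho\xi_j\le N_j'+1$.
Using independence of $N_j'$ and $N_j$, the bound $R_j\le t_j$, and the Chernoff bound,
\[
\E\big[(1+\xi_j)R_j\one\{R_j>2\}\big]\le(t_j+2)\,t_j\Pr\{N_j<t_j/2\}\le(t_j+2)\,t_je^{-t_j/8}\le c.
\]
Since $d/(Km)=K\alpha\le KV$, we get $\E\,p\cdot\widetilde v\le(cd+4\E A)/(Km)\le cKV$.
Together with Step 2, this proves the claim.

\medskip{\bf Case 3: $n\ge d/\alpha$.}
Let $\mu_n$ be the empirical distribution.
Coordinates with $p_j=0$ affect neither $F$ nor, almost surely, $\widehat F$.
We set them to zero in all vectors and omit them from sums.

\emph{Step 1: rounding upward.}
For integers $s\ge0$, define the random vectors
\[
k^s_j=\lceil np_j\widehat v_j/2^s\rceil,\qquad v^s_j=2^sk_j^s/(np_j).
\]
Then $\widehat v\le v^0\le v^1\le\cdots$, $k_j^{s+1}=\lceil k_j^s/2\rceil$, and $np\cdot(v^s-\widehat v)\le2^sd$.
Put $U=n\E F(v^0)<\infty$ and $D=U-nV\ge0$.
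Let $T\ge0$ be the least integer with $2^Td\ge U$, so that $2^Td\le d+2U$.
We have $\E|k^s|\le2^{-s}U+d\le d(2^{T-s}+1)$.
By Lemma~\ref{lem:entropy}, the Shannon entropy of $k^s$ satisfies
\begin{equation}\label{eq:ent}
H(k^s)\le d\{1+\log(2+2^{T-s})\}\le d(T-s+3),\qquad 0\le s\le T.
\end{equation}

\emph{Step 2: chaining.}
Let $g_s=f_{v^s}-f_{v^{s+1}}$ for $s<T$, and $g_T=f_{v^T}$.
Each $g_s$ takes values in $[0,1]$ and is determined by $k^s$, and $\sum_{s\le T}g_s=f_{v^0}$.
For $s<T$, monotonicity and $F(v^{s+1})\ge V$ give
\[
n\E\,\mu g_s\le n\E\,\mu(f_{v^0}-f_{v^{s+1}})
=n\E\big[F(v^0)-F(v^{s+1})+p\cdot(v^{s+1}-v^0)\big]\le D+2^{s+1}d.
\]
The final bound also holds for $s=T$, because $n\E\,\mu g_T\le U\le2^Td$.
By Lemma~\ref{lem:select}(b) and \eqref{eq:ent},
\begin{align}
n\E(\mu-\mu_n)f_{v^0}
&\le\sum_{s=0}^T\sqrt{2d(T-s+3)(D+2^{s+1}d)}\notag\\
&\le\sqrt{2dD(T+3)^3}+2d\,2^{T/2}\sum_{i\ge0}2^{-i/2}\sqrt{i+3}\notag\\
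&\le D/2+d(T+3)^3+cd\,2^{T/2}\ \le\ D/2+c\big(d+\sqrt{Ud}\big).\label{eq:chain}
\end{align}
The last step uses $(T+3)^3\le c\,2^{T/2}$ and $d\,2^{T/2}\le\sqrt{d(d+2U)}$.

\emph{Step 3: the excess risk of $v^0$.}
Since $f_{v^0}\le f_{\widehat v}$ and $np\cdot(v^0-\widehat v)\le d$,
\[
nF(v^0)\le n\widehat F(\widehat v)+d+\sum_j(np_j-N_j)\widehat v_j+n(\mu-\mu_n)f_{v^0}.
\]
We have $\E\widehat F(\widehat v)\le\E\widehat F(v^\star)=V$.
By Cauchy--Schwarz and $\widehat v_j^2\le\widehat v_j\le v_j^0$,
\[
\E\sum_j(np_j-N_j)\widehat v_j\le\Big(\sum_j\frac{\operatorname{Var}N_j}{np_j}\Big)^{1/2}\Big(\E\sum_jnp_j\widehat v_j^2\Big)^{1/2}\le\sqrt{Ud}.
\]
With \eqref{eq:chain}, this gives $D\le D/2+c(d+\sqrt{nVd}+\sqrt{Dd})$.
Solving for $D$ gives $D\le c(d+\sqrt{nVd})$.

\emph{Step 4: the margin.}
Now let $t_j=np_j$.
Since $v_j^0\le\widehat v_j+1/t_j$, we have $\widetilde v_j\ge v_j^0$ unless $N_j+1>2t_j$.
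For $t_j\ge1$, this event has probability at most $\E(N_j+1-t_j)^2/t_j^2\le2/t_j$.
The bound $2/t_j$ is trivial for $t_j<1$.
So \eqref{eq:mono} gives $\E\,\mu f_{\widetilde v}\le\E\,\mu f_{v^0}+2d/n$.
The binomial identity $\E[p_j/(N_j+1)]=\{1-(1-p_j)^{n+1}\}/(n+1)$ gives $\E\,p\cdot\widetilde v\le\E\,p\cdot v^0+2d/n$.
Since $d/n\le\alpha\le V$,
\[
\E F(\widetilde v)\le V+\frac{D+4d}{n}\le V+c\sqrt{\frac{Vd}{n}}\le\Big(1+c\sqrt{\frac d{\alpha n}}\Big)V.
\]
Both claims follow from \eqref{eq:basic} and $\sqrt{d/(\alpha n)}\le\sqrt2\,\varepsilon$.
\qed

\medskip\noindent{\bf Proof of Theorem~\ref{thm:rate}(b).}
We use the hypercube method of \citet{assouad1983} with an asymmetric prior. Put
\[
\eta=\frac d{n+d},\qquad \Delta=\frac{\max(\eta,\sqrt{\alpha\eta})}8,\qquad
\gamma=\frac{\sqrt{\alpha\eta}}{16},\qquad B=4+\frac\gamma\alpha.
\]
Let $\X=\{1,\dots,d\}\times\{0,1\}$, $G_j=\{j\}\times\{0,1\}$, $C(j,z)=\{z\}$ and $\A=\Y=\{0,1,2\}$, with
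\[
\ell(0,\cdot)=(0,2,2),\qquad\ell(1,\cdot)=(3,1,3),\qquad\ell(2,\cdot)=(B,0,B).
\]
For $\sigma\in\{0,1\}^d$, define the law $P_\sigma$ of $X=(J,Z)$ and $Y$ as follows.
The index $J$ is uniform.
Given $J=j$, the pair $(Z,Y)$ equals $(0,0)$, $(1,1)$ and $(1,2)$ with probabilities $1-2\alpha-\sigma_j\Delta$, $\alpha+\sigma_j\Delta$ and $\alpha$.
These are positive, since $\alpha\le1/4$ and $\Delta\le1/8$, and $P_\sigma$ satisfies \eqref{eq:group}.

\emph{The oracle.}
Consider the policy that plays $0$ at $(j,0)$ and $1+\sigma_j$ at $(j,1)$.
On $G_j$, its loss is at most $Z+2I$ if $\sigma_j=0$, and at most $BI$ if $\sigma_j=1$.
Under any feasible law with the feature distribution of $P_\sigma$, its risk given $J=j$ is thus at most $4\alpha+\gamma\sigma_j$.
The oracle risk is therefore at most $\overline V_\sigma:=4\alpha+\gamma|\sigma|/d$.
It is positive by \eqref{eq:basic}.

\emph{The algorithm.}
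Under $P_\sigma$, playing $0$, $1$ or $2$ at $(j,1)$ contributes $4\alpha+2\sigma_j\Delta$, $4\alpha+\sigma_j\Delta$ or $4\alpha+\gamma$, respectively, to the risk given $J=j$.
Let $E_j$ be the event $\widehat\pi(j,1)=2$, and let $Q_\sigma$ be the expected loss of the algorithm under $P_\sigma$. Then
\begin{equation}\label{eq:regret}
Q_\sigma-\overline V_\sigma\ge\frac1d\sum_j\Big\{\gamma(1-\sigma_j)\Pr\nolimits_\sigma(E_j)+(\Delta-\gamma)\sigma_j\Pr\nolimits_\sigma(E_j^c)\Big\}.
\end{equation}

\emph{Testing.}
Suppose that $\sigma$ and $\sigma'$ differ in one coordinate.
Using $(\sqrt u-\sqrt{u'})^2\le(u-u')^2/\max(u,u')$, their squared Hellinger distance is
\[
\sum_{x,y}\Big(\sqrt{P_\sigma(x,y)}-\sqrt{P_{\sigma'}(x,y)}\Big)^2
\le\frac1d\Big(\frac{\Delta^2}{\alpha+\Delta}+\frac{\Delta^2}{1-2\alpha}\Big)
\le\frac1d\Big(\frac\eta8+\frac\eta{32}\Big)\le\frac1{4(n+d)}.
\]
This quantity is subadditive over products, and its square root bounds the total variation distance.
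The laws of the two samples are thus within $1/2$ in total variation.

\emph{Averaging.}
Draw the $\sigma_j$ independently with $\Pr\{\sigma_j=1\}=\omega:=\gamma/\Delta\le1/2$.
The two errors in \eqref{eq:regret} then have the same weight, $(1-\omega)\gamma=\omega(\Delta-\gamma)\ge\gamma/2$.
Given the other coordinates, their probabilities sum to at least $1/2$.
Hence $\E Q_\sigma\ge\E\overline V_\sigma+\gamma/4$.
Also $\E\overline V_\sigma=4\alpha+\gamma^2/\Delta\le5\alpha$, because $\Delta\ge\eta/8$. Therefore
\[
\E Q_\sigma\ge\Big(1+\frac\gamma{20\alpha}\Big)\E\overline V_\sigma=\Big(1+\frac\varepsilon{320}\Big)\E\overline V_\sigma,
\]
and some $\sigma$ has $Q_\sigma\ge(1+\varepsilon/320)\overline V_\sigma$.
\qed

\subsection{Proofs of Auxiliary Lemmas}
Both lemmas are standard. The first is a variance-sensitive form of the argument of \citet{russo2016}.

\begin{lemma}[Lower deviations of a selected function]\label{lem:select}
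Let $\mu_n$ be the empirical distribution of $n$ i.i.d.\ draws from $\mu$.
\begin{itemize}
\item[(a)] For measurable $g:\X\to[0,1]$ and $\theta>0$, we have $\E\exp\{\theta n(\mu-\mu_n)g-\theta^2n\,\mu g/2\}\le1$.
\item[(b)] For a countable family $(g_k)$ of such functions and a sample-dependent index $\widehat k$ with finite entropy,
$n\E(\mu-\mu_n)g_{\widehat k}\le\{2H(\widehat k)\,n\E\,\mu g_{\widehat k}\}^{1/2}$.
\end{itemize}
\end{lemma}

\noindent{\bf Proof of Lemma~\ref{lem:select}.}
For $u\ge0$ we have $e^{-u}\le1-u+u^2/2$.
Since $g^2\le g$, it follows that $\mu e^{-\theta g}\le\exp(-\theta\mu g+\theta^2\mu g/2)$, and independence gives (a).
For (b), let $Z_k$ be the exponent in (a) for $g_k$, and let $q_k=\Pr\{\widehat k=k\}$.
By Jensen's inequality,
\[
\E Z_{\widehat k}-H(\widehat k)=\E\log\big(q_{\widehat k}e^{Z_{\widehat k}}\big)\le\log\sum_kq_k\E e^{Z_k}\le0.
\]
Thus $n\E(\mu-\mu_n)g_{\widehat k}\le H(\widehat k)/\theta+\theta n\E\,\mu g_{\widehat k}/2$. Take the infimum over $\theta>0$.
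\qed

\begin{lemma}[Entropy of an integer vector]\label{lem:entropy}
If $k$ is a random vector in $\{0,1,2,\dots\}^d$ with $\E|k|\le dt$ for some $t>0$, then $H(k)\le d\{1+\log(1+t)\}$.
\end{lemma}

\noindent{\bf Proof of Lemma~\ref{lem:entropy}.}
Let $q(k)=(1+t)^{-d}\{t/(1+t)\}^{|k|}$ be the product geometric law.
Since relative entropy is nonnegative,
$H(k)\le\E\log\{1/q(k)\}\le d\log(1+t)+dt\log(1+1/t)\le d\{1+\log(1+t)\}$.
\qed

\end{document}
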